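# A consistent pseudolikelihood selection procedure with an asymptotically sharp oracle inequality for pairwise Gibbs random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Seymour proved that penalized pseudolikelihood finds the true model among finitely many Markov random fields. We remove the assumption that some candidate is true. The data are one realization, on a cube of side $n$, of any Gibbs measure for a summable translation-invariant pair potential with finite state space. The candidates are linear families of pair potentials, polynomially many of each dimension, with range up to $\sqrt n$ apart from a logarithmic factor. With high probability, the model chosen by our criterion has in-sample conditional Kullback–Leibler loss at most $1+\varepsilon$ times that of the best candidate, plus $O(\log^2 n)$. If there is a smallest true candidate, it is chosen eventually almost surely. Phase transitions are allowed. An Akaike-type version of the criterion is asymptotically efficient for every such potential of infinite range, whereas Schwarz's penalty loses a power of $\log n$ for a class of polynomially decaying potentials.

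*Key words and phrases.* Gibbs random fields, model selection, pseudolikelihood, oracle inequality, asymptotic efficiency, phase transition.

## 1. Introduction

A Markov random field fitted to an image is usually an approximation, since there is seldom a reason for interactions to vanish beyond some distance. A selection procedure should therefore find the true model when it is a candidate, and find the best approximation when it is not. Ji and Seymour (1996) solved the first problem for finitely many candidates, using the pseudolikelihood with Schwarz's penalty and allowing phase transitions. In their closing section they conjectured that an Akaike-type criterion would be superior when the range is allowed to grow. Here we treat both problems with one criterion, for summable pair potentials and candidate families of polynomial growth, and we prove a precise form of that conjecture.

Later work on discrete fields observed once has concentrated on the first problem. Guyon and Yao (1999) gave conditions on the penalty for strong consistency. Csiszár and Talata (2006) proved strong consistency over all neighborhoods of slowly growing radius, without stationarity or uniqueness; see also Löcherbach and Orlandi (2011) and Talata (2014). Dagan, Daskalakis, Dikkala and Kandiros (2021) obtained estimation rates within a given linear family of Ising models. For the second problem the benchmark is the asymptotic efficiency of Akaike-type criteria in autoregression and regression [Shibata (1980); Li (1987)]. The closest results for random fields are those of Verzelen (2010) and Lerasle and Takahashi (2016). The first is an oracle inequality up to constant factors for stationary Gaussian fields on a torus, with a penalty involving the largest eigenvalue of the covariance. The second gives sharp oracle inequalities for discrete fields from independent copies of the field. We know of no earlier oracle inequality with leading constant tending to one for a single realization of a discrete field in dimension two or more, even under mixing.

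Several ingredients are borrowed. Our penalty is a trace of Takeuchi's type, as in Varin and Vidoni (2005), and we analyze it as a covariance penalty [Efron (2004)]. Random normalization as a substitute for ergodicity appears in Comets and Janžura (1998). Procedures that are both consistent and efficient were constructed for autoregressions by Ing (2007) and by Ding, Tarokh and Yang (2018); the concave term in our penalty follows the latter. The deviation bounds adapt the method of Chatterjee (2007), in the spirit of the Gaussian results of Bellec and Zhang (2021). The main new steps are Lemmas 3 and 5, which hold without any decay of correlations.

Section 2 sets up the framework, and Section 3 contains the criterion and the main theorem. Section 4 collects the properties of the estimator on which the theorem rests. Section 5 compares criteria, and Section 6 notes what is left open. Technical proofs are deferred to the Appendix.

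## 2. Gibbs fields and pseudolikelihood

Let $S$ be a finite set with $|S|\ge2$, let $d\ge1$, and let $X=\{X_i,\ i\in\mathbb Z^d\}$ be an $S$-valued random field. The origin is $o$. We write $|\cdot|$ for the maximum norm of a site and for the Euclidean norm of a vector or matrix. The unit vectors of $\mathbb R^S$ are $\delta_s$, and $\mathbb R^S_0$ is the subspace of vectors with sum zero.

A *potential* $v=(v_j)_{j\in\mathbb Z^d}$ consists of an external field $v_o\in\mathbb R_0^S$ and $S\times S$ matrices $v_j=v_{-j}^{\mathsf T}$, $j\ne o$, with zero row and column sums, such that $\|v\|_1=\sum_j|v_j|<\infty$. Every summable translation-invariant pair potential can be put in this form, by moving row and column means into the external field. Let $V_r$ be the space of potentials with $v_j=0$ for $|j|>r$.

Fix a true potential $\theta$, of finite or infinite range. The law $P$ of $X$ is any Gibbs measure for $\theta$ [Georgii (1988)]. Thus, for finite $B$, the conditional law of $X_B$ given the other sites is proportional to
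$$\exp\Big\{\sum_{i\in B}\theta_o(x_i)+\sum_{\{i,l\}\cap B\ne\emptyset}\theta_{l-i}(x_i,x_l)\Big\},$$
the second sum being over unordered pairs of distinct sites. Expectation under this law is denoted by $E_B$, and $E_i=E_{\{i\}}$. We do not assume that $P$ is unique, stationary or ergodic.

For potentials $v,\vartheta$ and a configuration $x$, put
$$f_i^v=v_o+\sum_{j\neq o}v_j\delta_{x_{i+j}},\qquad p_i^\vartheta(s)=\frac{\exp f_i^\vartheta(s)}{\sum_{s'}\exp f_i^\vartheta(s')},$$
$$\xi_i^\vartheta=\delta_{x_i}-p_i^\vartheta,\qquad \Sigma_i^\vartheta=\operatorname{diag}(p_i^\vartheta)-p_i^\vartheta(p_i^\vartheta)^{\mathsf T}.$$
Here and below, the index $\vartheta$ is omitted when $\vartheta=\theta$. So $p_i$ is the true local characteristic, and $E_i\xi_i=0$.

We observe $X$ on $\Lambda(n)=\{1,\dots,n\}^d$ and fit potentials in $V=V_R$, where the integer $R=R_n$ satisfies
$$R_n\to\infty,\qquad R_n^d\log n=o(n^{d/2}).\tag{2.1}$$
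Up to the logarithm, this is Shibata's condition that the number of parameters be small compared with the square root of the sample size. Ji and Seymour extend the sample periodically. We instead discard a strip at the edge: let $D=\{R+1,\dots,n-R\}^d$ and $N=|D|\sim n^d$. The log pseudolikelihood [Besag (1975)] and the *loss* are
$$\ell(\vartheta)=\sum_{i\in D}\log p_i^\vartheta(X_i),\qquad L(\vartheta)=\sum_{i\in D}\sum_{s\in S}p_i(s)\log\frac{p_i(s)}{p_i^\vartheta(s)}.$$
For $\vartheta\in V$, $\ell(\vartheta)$ is computable from the data. The loss measures how well $\vartheta$ reproduces the true local characteristics over the window.

## 3. The selection problem and the main result

The candidate models $\Theta_m$, $m\in\mathcal M$, are linear spaces of finite-range potentials, of finite dimensions $k_m$. We assume that, for some $A$,
$$\#\{m\in\mathcal M:k_m\le k\}\le A(k+1)^A\qquad\text{for all }k.\tag{3.1}$$
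Every finite family and every strictly nested family satisfies (3.1). At size $n$ we choose from $\mathcal M_n=\{m:\Theta_m\subset V\}$. Let $\tilde\theta_m$ maximize $\ell$ on $\Theta_m$, and put $\ell_m=\ell(\tilde\theta_m)$ and $L_m=L(\tilde\theta_m)$.

**Definition 1.** If, among the models containing $\theta$, exactly one has least dimension, it is called the *true model* and is denoted by $\pi$. A procedure $\bar m$ is *consistent* if $P(\bar m=\pi)\to1$. It is *efficient* if $L_{\bar m}/\min_{m\in\mathcal M_n}L_m\to1$ in probability.

Let $x^{ls}$ be $x$ with the value at site $l$ replaced by $s$. Put $\Delta_{ls}F(x)=F(x^{ls})-F(x)$ and, for real $F$, $\Delta_lF=(\Delta_{ls}F)_{s\in S}$. Define
$$Z_\vartheta(v)=\sum_{i\in D}\xi_i^\vartheta\cdot f_i^v,\qquad H_\vartheta(v,w)=\sum_{i\in D}f_i^v\cdot\Sigma_i^\vartheta f_i^w,\qquad \Gamma_\vartheta(v,w)=\sum_{l\in D}f_l^v\cdot\Sigma_l^\vartheta\,\Delta_lZ_\vartheta(w),$$
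where $\vartheta$ and $w$ are held fixed in the last difference. The forms $Z_\vartheta$ and $-H_\vartheta$ are the first two derivatives of $\ell$, and $\Gamma_\vartheta$ is an empirical version of the covariance of the score. For a subspace $U\subset V$ with $H_\vartheta$-orthonormal basis $(e_a)$, let
$$t_\vartheta(U)=\sum_a\Gamma_\vartheta(e_a,e_a),$$
the trace of $H_\vartheta^{-1}\Gamma_\vartheta$ computed on $U$. Let $T_m$ be the point of $[0,\frac12k_m\log|\Lambda(n)|]$ nearest to $t_{\tilde\theta_m}(\Theta_m)$. If $\ell$ has no unique maximizer on $\Theta_m$, set $\tilde\theta_m=0$ and $T_m=0$.

Given numbers $0\le\omega_n\le\log^2n$, our procedure chooses a maximizer $\hat m\in\mathcal M_n$ of
$$Q_m^*=\ell_m-T_m-\omega_n\frac{k_m}{k_m+1}.$$
The case $\omega_n=0$ is the Akaike-type criterion. We write $\hat m_B$ for a maximizer of Ji and Seymour's criterion $Q_m=\ell_m-\frac12k_m\log|\Lambda(n)|$.

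Throughout, $n$ is large and (2.1) and (3.1) are in force. Positive constants $c,C$, the threshold for $n$, and terms $o(1)$ are nonrandom. They may depend on $S,d,\theta,\mathcal M,(R_n),(\omega_n)$, and on $\varepsilon$ where it occurs, but not on $P$. We say that a statement holds *at level* $\lambda$ if, for every $\lambda\in[1,\log^2n]$, it fails with probability at most $Ce^{-c\lambda}$. Multiplying $\lambda$ by a constant in such a statement only changes $c$ and $C$.

**Proposition 1.** *Let $\varepsilon>0$. At level $\lambda$, simultaneously for all $m,m'\in\mathcal M_n$,*
$$\big|(\ell_m-T_m+L_m)-(\ell_{m'}-T_{m'}+L_{m'})\big|\le\varepsilon(L_m+L_{m'})+\lambda.$$

**Proposition 2.** *At level $\lambda$, simultaneously for all $m\in\mathcal M_n$,*
$$k_m\le C(L_m+\lambda),\qquad L_m\le2\inf_{\Theta_m}L+C(k_m+\lambda),\qquad T_m\le C(k_m+1)+\tfrac14L_m.$$

**Proposition 3.** *With probability at least $1-Ce^{-c\log^2n}$, every $\vartheta\in V$ with $L(\vartheta)\le n^{d/2}$ satisfies $\|\vartheta-\theta\|_1=o(1)$ and*
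$$\max_{0<|j|\le R}|\vartheta_j-\theta_j|\le n^{-d/5}.\tag{3.2}$$

Let $k(n)$ be the least dimension of a model in $\mathcal M_n$ that contains some $\vartheta$ satisfying (3.2), with $k(n)=\infty$ if there is none.

**Theorem 1.** *Assume (2.1) and (3.1). Let $\theta$ be any summable pair potential and $P$ any of its Gibbs measures.*

(a) *For every $\varepsilon>0$, all large $n$ and $1\le\lambda\le\log^2n$, with probability at least $1-Ce^{-c\lambda}$,*
$$L_{\hat m}\le(1+\varepsilon)\Big(\min_{m\in\mathcal M_n}L_m+\omega_n\Big)+\lambda.$$

(b) *Suppose there is a true model $\pi$. If $\omega_n\to\infty$, then $P(\hat m\ne\pi)\le Ce^{-c\omega_n}$. If $\omega_n/\log n\to\infty$, then $\hat m=\pi$ eventually almost surely. Also $P(\hat m_B\neq\pi)\le Cn^{-c}$.*

(c) *Suppose $\theta$ has infinite range. Then $k(n)\to\infty$, and $\hat m$ is efficient whenever $\omega_n=o(k(n))$, in particular when $\omega_n=0$. If in addition $\log n=o(k(n))$, then $L_{\hat m}/\min_mL_m\to1$ almost surely.*

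**Proof.** (a) For every $m$ we have $\ell_{\hat m}-T_{\hat m}\ge\ell_m-T_m-\omega_n$. Proposition 1 then gives $(1-\varepsilon)L_{\hat m}\le(1+\varepsilon)L_m+\omega_n+\lambda$. Rescale $\varepsilon$ and $\lambda$.

(b) At level $\lambda$, Proposition 2 gives $L_\pi\le C\lambda$. Proposition 1 with $\varepsilon=\frac12$ and the bound on $T_m$ then give
$$Q^*_\pi-Q^*_m\ge\tfrac12L_m-C\lambda+\omega_n\Big(\frac1{k_\pi+1}-\frac1{k_m+1}\Big),$$
$$Q_\pi-Q_m\ge\tfrac14L_m-C(\lambda+k_m)+\tfrac d2(k_m-k_\pi)\log n.$$
The finitely many models $m\neq\pi$ with $k_m\le k_\pi$ are at positive distance from $\theta$. For them $L_m>n^{d/2}$ by Proposition 3, so both differences are positive. For $k_m>k_\pi$, the first difference is positive if $\lambda$ is a small multiple of $\omega_n$, and the second if $\lambda$ is a small multiple of $\log n$. The almost sure statement follows from the Borel–Cantelli lemma.

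(c) The models of dimension at most $k$ lie in a common $V_r$, and $\theta_j\ne0$ for some $|j|>r$. Hence $k(n)\to\infty$. By Propositions 2 and 3, at level $\lambda$,
$$\min_mL_m\ge\min\{n^{d/2},\,ck(n)-\lambda\}.$$
Apply (a) with $\lambda=\min\{\sqrt{k(n)},\log^2n\}$. For the last assertion take $\lambda=\min\{\sqrt{k(n)\log n},\log^2n\}$ and use the Borel–Cantelli lemma. □

For finite $\mathcal M$ and $d=2$, the last statement in (b) is the theorem of Ji and Seymour, up to the treatment of the edge. The next result shows that one choice of $\omega_n$ can serve for both (b) and (c). By *range selection* we mean the case $\Theta_r=V_r$, $r\ge0$, with $R_n=\lfloor\sqrt n/\log^2n\rfloor$.

**Corollary 1.** *Consider range selection with $d\ge2$ and $\omega_n=\log n\log\log n$. If $\theta$ has finite range, then $\hat m$ equals that range eventually almost surely. If $\max_{r<|j|\le2r}|\theta_j|\ge e^{-br}$ for some $b$ and all large $r$, then $L_{\hat m}/\min_mL_m\to1$ almost surely.*

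Indeed, in the second case (3.2) forces a range of at least $c\log n$, so that $k(n)\ge c\log^dn$. Exponential decay and all summable power laws are covered.

## 4. Stability and deviations of the maximum pseudolikelihood estimator

Direct computation gives
$$\ell(\vartheta)-\ell(\theta)=Z(\vartheta-\theta)-L(\vartheta).\tag{4.1}$$
Proposition 1 therefore says that $Z(\tilde\theta_m-\tilde\theta_{m'})$ is close to $T_m-T_{m'}$. We have no deterministic limit for $H/N$, and no upper bound on its eigenvalues that is uniform in $R$. We therefore work with the random seminorm
$$\|v\|^2=H(v,v)\asymp\sum_{i\in D}|f_i^v|^2.$$
Put $[v]_r^2=\sum_{0<|j|\le r}|v_j|^2$ and $[v]=[v]_R$. Let $v^>$ be the part of $v$ with $|j|>R$, and let $|\nabla F|^2=\sum_{l\in D,\,s\in S}(\Delta_{ls}F)^2$. Finally, set
$$K=(2R+1)^d,\qquad\kappa=\sqrt{K/N},\qquad L^*=\sqrt N\log n,\qquad\eta=\frac{K\log n}{\sqrt N}.$$
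By (2.1), $\eta\to0$. We shall often use $\kappa^2L^*=\kappa\sqrt K\log n=\eta$, $K\log^2n=\eta L^*$ and $\dim V\le CK$.

**Lemma 1.** *There is a set $\mathcal A$ of configurations with $P(\mathcal A^c)\le Ce^{-c\log^2n}$ on which, for all $g\in V+\mathbb R\theta$, $1\le r\le R$ and $v\in V$,*
$$\|g\|_1\le C(\kappa\|g\|+\|g^>\|_1),\qquad\sqrt N[g]_r\le C(\|g\|+r^{d/2}\|g^>\|_1\log n),\tag{4.2}$$
$$|Z(v)|\le C\sqrt K\,\|v\|\log n,\qquad|\nabla Z(v)|\le C\|v\|.\tag{4.3}$$

In particular, $\|v\|_1\le C\kappa\|v\|$ and $N[v]^2\le C\|v\|^2$ for $v\in V$. In the remaining lemmas, $\tau$ is $0$ or $\theta$, and $U\subset V$ is a subspace of dimension $k$. All bounds are uniform in the subspaces.

**Lemma 2.** *On $\mathcal A$, $\ell$ has a unique maximizer on $\tau+U$. For $\vartheta,\vartheta_1,\vartheta_2\in\tau+V$,*
$$\|\vartheta-\theta\|\le C\big(\sqrt{L(\vartheta)}+\kappa L(\vartheta)\big),\qquad|Z(\vartheta_1-\vartheta_2)|\le C\sqrt\eta\,\big(L^*+L(\vartheta_1)+L(\vartheta_2)\big).\tag{4.4}$$
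*If $L(\vartheta)\le3L^*$, then $\|\vartheta-\theta\|^2\le CL(\vartheta)$, $\|\vartheta-\theta\|_1=o(1)$ and, for $v\in V$,*
$$H_\vartheta(v,v)=(1+o(1))\|v\|^2,\qquad|\nabla Z_\vartheta(v)|\le C\|v\|,\qquad t_\vartheta(U)=t(U)+o(1)k.$$

The next lemma shows that the trace has the order of the dimension, even at a critical point.

**Lemma 3.** *On $\mathcal A$, $|t(U)|\le Ck$ and $t(U)\ge ck-C$.*

The trace also measures the total response of the estimator to changes at single sites.

**Lemma 4.** *Let $\hat\vartheta$ maximize $\ell$ on $\tau+U$. Suppose $x\in\mathcal A$ and $L(\hat\vartheta)\le3L^*$ at $x$. Then the maximizer exists and is unique at every $x^{ls}$, $l\in D$. With norms taken at $x$,*
$$\|\Delta_{ls}\hat\vartheta\|\le C\kappa,\qquad|\Delta_{ls}\{L(\hat\vartheta)\}|\le C,\qquad\sum_{l\in D,\,s}\psi(\Delta_{ls}\hat\vartheta)^2\le C\sup_{v\in U,\,\|v\|\le1}\psi(v)^2\tag{4.5}$$
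*for every linear functional $\psi$ on $U$. Moreover,*
$$\sum_{l\in D,\,s}p_l(s)\,(\delta_s-p_l)\cdot f_l^{\Delta_{ls}\hat\vartheta}=t(U)+o(1)k.\tag{4.6}$$

**Lemma 5.** *Let $U_1,U_2\subset V$ be nonrandom subspaces, and let $\hat\vartheta_h$ maximize $\ell$ on $\tau+U_h$. Let $\varepsilon>0$, $1\le\lambda\le\log^2n$ and $\mu=\lambda+\dim U_1+\dim U_2$. With probability at least $1-C\exp(-c\min\{\mu,\log^2n\})$,*
$$|Z(\hat\vartheta_1-\hat\vartheta_2)-t(U_1)+t(U_2)|\le\varepsilon\big(\mu+L(\hat\vartheta_1)+L(\hat\vartheta_2)\big).$$

## 5. Some comparisons of criteria

This section concerns range selection. Suppose that, for some $\sigma>d$, as $r\to\infty$,
$$\sum_{r<|j|\le2r}|\theta_j|^2\asymp r^{-\sigma},\qquad\inf_{\vartheta\in V_r}\sup_iE|f_i^{\vartheta-\theta}|^2=O(r^{-\sigma}).\tag{5.1}$$

**Example 1.** Let $|\theta_j|\asymp|j|^{-\gamma}$ with $\gamma>d$, and let $P$ be stationary with summable covariances of the vectors $\delta_{X_i}$. Then (5.1) holds with $\sigma=2\gamma-d$. To see this, truncate $\theta$ at range $r$ and add $\sum_{|j|>r}\theta_jE\delta_{X_o}$ to the external field.

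**Example 2.** To any finite-range potential add couplings of norm $2^{-h\sigma/2}$ at the lags $\pm(2^h,0,\dots,0)$, $h\ge1$. Then $\sum_{|j|>r}|\theta_j|=O(r^{-\sigma/2})$, so (5.1) holds for every Gibbs measure.

**Theorem 2.** *For range selection under (5.1), $L_{\hat m}/\min_mL_m\to1$ almost surely and $L_{\hat m}=O_P(N^{d/(d+\sigma)})$. In contrast, $L_{\hat m_B}$ has exact order $N^{d/(d+\sigma)}(\log n)^{\sigma/(d+\sigma)}$ in probability.*

Theorems 1(c) and 2 are our form of Ji and Seymour's conjecture. The next result shows that, if consistency is wanted, some restriction such as $\omega_n=o(k(n))$ is unavoidable. It is a pointwise relative of the minimax conflict found by Yang (2005) in regression, and it also rests on a change of measure.

**Theorem 3.** *Let $\bar m$ be any range selection procedure based on $X_{\Lambda(n)}$ that is consistent for every Gibbs measure of every finite-range potential. Then there is a Gibbs measure of an infinite-range potential under which $L_{\bar m}/\min_mL_m$ is not bounded in probability.*

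## 6. Concluding remarks

The penalty $T_m$ differs from the number of parameters even for independent sites. At $\theta=0$, on potentials without external field, the summands of $\Gamma$ are twice those of $H$ away from the edge of $D$, because each pair enters two local characteristics.

Our results have three limitations. The potentials are pairwise. Condition (3.1) excludes a search over all shapes of neighborhood, such as Csiszár and Talata carry out within their smaller radius. The loss is evaluated on the observed realization, which is natural when a second realization may lie in another phase. We have not treated many-body potentials, exponentially large families, or prediction of an independent sample.

## Appendix

Put $a_o=1$ and $a_j=|\theta_j|$ for $j\ne o$. If $\|\vartheta\|_1\le C$, then $p_i^\vartheta(s)\ge c$ and $c|u|^2\le u\cdot\Sigma_i^\vartheta u\le|u|^2$ for $u\in\mathbb R_0^S$. We also have $f_i^v\in\mathbb R^S_0$, $|f_i^v|\le\|v\|_1$ and
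$$\Delta_{ls}f_i^v=1_{\{l\ne i\}}\,v_{l-i}(\delta_s-\delta_{x_l}),\qquad|\Delta_{ls}\xi_i|+|\Delta_{ls}\Sigma_i|\le Ca_{l-i}.\tag{A.1}$$

Let $\|F\|_*=\sup|F|+\sum_{l\in\mathbb Z^d}\sup_{x,s}|\Delta_{ls}F(x)|$. This norm is submultiplicative, and $\|f_i^v\|_*\le C\|v\|_1$. A smooth function of finitely many functions of bounded norm has bounded norm. Write $\Gamma=\sum_{l,i\in D}\gamma_{li}$, where
$$\gamma_{li}(v,w)=f_l^v\cdot\Sigma_l\Delta_l(\xi_i\cdot f_i^w)=E_l[(\xi_l\cdot f_l^v)(\xi_i\cdot f_i^w)].$$
The integral form of the mean value theorem gives $\|\Delta_{ls}\xi_i\|_*\le Ca_{l-i}$. Hence $\sum_i\|\gamma_{oi}(v,w)\|_*\le C\|v\|_1\|w\|_1$. A change at one site alters a sum of distinct translates of $F$ by at most $\|F\|_*$. So, for fixed $v,w,\vartheta$ with $\|\vartheta\|_1\le C$,
$$|\Delta_{ls}L(\vartheta)|\le C,\qquad|\Delta_{ls}Z_\vartheta(v)|\le C\|v\|_1,\qquad|\Delta_{ls}H_\vartheta(v,w)|+|\Delta_{ls}\Gamma(v,w)|\le C\|v\|_1\|w\|_1.\tag{A.2}$$

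**Lemma A.1.** *Let $B,I\subset\mathbb Z^d$ be finite. Let $Y_z$ be the translate by $z$ of $F-E_BF$, and let $Y=\sum_{z\in I}Y_z$. Then*
$$P(|Y|>y)\le2\exp\{-cy^2/(|I|\,\|F\|_*^2)\},$$
*where $c$ depends on $B$ only through $|B|$.*

**Proof.** We follow Chatterjee (2007). The conditional probabilities of configurations on $B$ have bounded $*$-norm, so $\|F-E_BF\|_*\le C\|F\|_*$. Let primes denote values after $X_{B+z}$ is resampled from its conditional law. Then $|Y_z-Y_z'|$ and $|Y-Y'|$ are at most $C\|F\|_*$. Since $E_{B+z}Y_z=0$,
$$|EY_ze^{\nu Y}|=\tfrac12|E(Y_z-Y_z')(e^{\nu Y}-e^{\nu Y'})|\le C|\nu|\,\|F\|_*^2\,Ee^{\nu Y}.$$
Summing over $z$ and integrating in $\nu$ gives $\log Ee^{\nu Y}\le C\nu^2|I|\,\|F\|_*^2$. Apply Markov's inequality. □

**Lemma A.2.** *There is $c>0$ such that, for every finite $B$, every configuration outside $B$ and all constant vectors $u_i\in\mathbb R^S_0$,*
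$$E_B\Big(\sum_{i\in B}\xi_i\cdot u_i\Big)^2\ge c\sum_{i\in B}|u_i|^2.$$

**Proof.** Let $G=\sum_{i\in B}\xi_i\cdot u_i$, and put $u_i=0$ outside $B$. Let $s_i$ maximize $u_i(\cdot)$. Then $(\delta_{s_i}-p_i)\cdot u_i\ge c_0|u_i|$ in every configuration, for some $c_0>0$.

Let $B_1=\{0,\dots,r-1\}^d$, $B(z)=(B_1+z)\cap B$ and $\alpha_z=\sum_{i\in B_1+z}|u_i|$. Let $I_z$ be the indicator that $X_i=s_i$ for all $i\in B(z)$, and put $h_z=I_z/E_{B(z)}I_z-1$. Then $E_BGh_z=E_BG(X^z)$, where $X^z$ is $X$ with the values $s_i$ imposed on $B(z)$. For $i\in B\setminus B(z)$ we use $E_B\xi_i=0$ and (A.1). This gives
$$E_BGh_z\ge c_0\alpha_z-C\sum_i|u_i|\,\beta(i-z),\qquad\beta(y)=1_{\{y\notin B_1\}}\sum_{l\in B_1}a_{l-y},$$
with $C$ independent of $r$. By dominated convergence, $\sum_y\beta(y)=o(r^d)$ as $r\to\infty$.

If $i\in B_1+z$, then $B_1+i-y$ is covered by the cubes $B_1+z-y+re$, $e\in\{0,1\}^d$. Hence, for every $y$,
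$$\sum_i|u_i|\alpha_{i-y}\le r^{-d}\sum_z\alpha_z\sum_e\alpha_{z-y+re}\le2^dr^{-d}\sum_z\alpha_z^2.$$
We may therefore fix $r$, independently of $B$ and $u$, so that $W=\sum_z\alpha_zh_z$ satisfies $E_BGW\ge\frac12c_0\sum_z\alpha_z^2$.

For this $r$ we have $\|h_z\|_*\le C$. Since $E_{B(z')}h_{z'}=0$,
$$\sum_{z'}|E_Bh_zh_{z'}|\le C\sum_{z'}\sum_{l\in B_1+z'}\sup_{x,s}|\Delta_{ls}h_z|\le C.$$
Thus $E_BW^2\le C\sum_z\alpha_z^2$. By the Cauchy–Schwarz inequality, $E_BG^2\ge c\sum_z\alpha_z^2\ge c\sum_i|u_i|^2$. □

**Proof of Lemma 1.** Choose a Euclidean orthonormal basis of $V$ whose elements are supported on $\{o\}$ or on one pair $\{j,-j\}$. Adjoin $\theta^>/\|\theta^>\|_1$ if $\theta^>\ne0$. In this basis, the coordinates of $g\in V+\mathbb R\theta$ have absolute sum at most $C\|g\|_1$.

Let $B_0$ be a cube of fixed side $r_0$, to be chosen in the proof of Lemma 3. Let $\mathcal A$ be the set on which the sum $Y$ of Lemma A.1 satisfies $|Y|\le\sqrt N\log n$ in each of the following cases, where $e,e'$ are basis elements and $|j|,|j'|\le R$:

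1. $F=\xi_o\cdot f_o^e$, with $B=\{o\}$ and $I=D$.
2. $F$ is an entry of $\xi_j\xi_{j'}^{\mathsf T}$, with $B=\{j\}$ and $I=D\cap(D-j)\cap(D-j')$.
3. $F$ is an entry of $\xi_j(f_o^e)^{\mathsf T}$ or $\xi_j(\Sigma_of_o^e)^{\mathsf T}$, with $B=\{j\}$ and $I=D\cap(D-j)$.
4. $F=\gamma_{li}(e,e')$ for $l,i\in B_0$, with $B=B_0$ and $I=(D-l)\cap(D-i)$.

There are polynomially many cases, each with $\|F\|_*\le C$ and $|I|\le N$. So Lemma A.1 gives the bound on $P(\mathcal A^c)$. The rest of this proof uses only cases 1–3, and its constants do not depend on $r_0$.

For $v\in V$ put $y_l=\sum_{j\ne o,\ l+j\in D}v_j\xi_{l+j}$. By (A.1), $|E_j\xi_j\xi_{j'}^{\mathsf T}|\le Ca_{j-j'}$. Case 2 then gives
$$\sum_{l\in D}|y_l|^2\le C\sum_{j,j'\ne o}|v_j||v_{j'}|\,(Na_{j-j'}+\sqrt N\log n)\le CN[v]^2.\tag{A.3}$$

Take $v_j=g_j$ for $0<|j|\le r$ and $v_j=0$ otherwise. For $0<|j|\le r$,
$$E_{l+j}[(g_j\xi_{l+j})\cdot f_l^g]=\operatorname{tr}(g_j\Sigma_{l+j}g_j^{\mathsf T})\ge c|g_j|^2.$$
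Also $|D\cap(D-j)|\ge N/2$ and $\|v\|_1\le Cr^{d/2}[g]_r$. Case 3 and (A.3) yield
$$cN[g]_r^2-Cr^{d/2}[g]_r\|g\|_1\sqrt N\log n\le\sum_{l\in D}y_l\cdot f_l^g\le C\sqrt N[g]_r\|g\|.$$
Therefore
$$\sqrt N[g]_r\le C\|g\|+Cr^{d/2}\|g\|_1\log n.\tag{A.4}$$
Since $|g_o|\le\min_{i\in D}|f_i^g|+\sum_{j\neq o}|g_j|$, (A.4) with $r=R$ gives
$$\|g\|_1\le C\|g\|/\sqrt N+2\sqrt K[g]+2\|g^>\|_1\le C\kappa\|g\|+C\eta\|g\|_1+2\|g^>\|_1.$$
This proves the first part of (4.2). Substitution into (A.4) proves the second.

Case 1 gives $|Z(v)|\le C\|v\|_1\sqrt N\log n$, and hence the first part of (4.3). Finally, for $v\in V$,
$$\Delta_{ls}Z(v)=y_l\cdot(\delta_s-\delta_{x_l})+\sum_{i\in D}\Delta_{ls}\xi_i\cdot(f_i^v+\Delta_{ls}f_i^v).$$
The last sum is at most $C\sum_{i\in D}a_{l-i}(|f_i^v|+[v])$ in absolute value. Young's convolution inequality and (A.3) give $|\nabla Z(v)|\le C(\|v\|+\sqrt N[v])\le C\|v\|$. □

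**Proof of Lemma 2.** Let $g=\vartheta-\theta$. The $i$th term of $L(\vartheta)$ is $\log\sum_sp_i(s)e^{u(s)}-p_i\cdot u$, evaluated at $u=f_i^g$. On $\mathbb R_0^S$ this convex function lies between $c|u|^2/(1+|u|)$ and $|u|^2$. Thus
$$c\|g\|^2/(1+\|g\|_1)\le L(\vartheta)\le C\|g\|^2.\tag{A.5}$$
By (4.2), $\|g\|^2\le CL(\vartheta)(1+\kappa\|g\|)$, which gives the first part of (4.4). With $J=L(\vartheta_1)+L(\vartheta_2)$, (4.3) now gives
$$|Z(\vartheta_1-\vartheta_2)|\le C\sqrt{\eta L^*J}+C\eta J,$$
and the second part follows. By (4.1) and (4.4), $\ell$ tends to $-\infty$ at infinity in $\tau+V$. It is strictly concave there, because $\|\cdot\|$ is a norm on $V$. So the maximizer exists and is unique.

Suppose $L(\vartheta)\le3L^*$. Then $\kappa^2L(\vartheta)\le3\eta$, so $\|g\|^2\le CL(\vartheta)$ and $\kappa\|g\|=o(1)$. Since $\|\theta^>\|_1\to0$, (4.2) gives $\|g\|_1=o(1)$. Hence $|\Sigma_i^\vartheta-\Sigma_i|=o(1)$, which proves the claim on $H_\vartheta$.

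Next, $Z(v)-Z_\vartheta(v)=\sum_{i\in D}b_i\cdot f_i^v$, where $b_i=p_i^\vartheta-p_i$. The mean value theorem gives
$$|b_i|\le C|f_i^g|,\qquad|\Delta_{ls}b_i|\le C(|g_{l-i}|+a_{l-i}\|g\|_1).$$
By the product rule and Young's inequality,
$$|\nabla(Z(v)-Z_\vartheta(v))|\le C\|g\|_1(\|v\|+\sqrt N[v])+C\|v\|_1\|g\|=o(1)\|v\|.$$
Together with (4.3), this bounds $|\nabla Z_\vartheta(v)|$. The Cauchy–Schwarz inequality now gives, for $v,w\in V$,
$$|\Gamma(v,w)|\le C\|v\|\|w\|,\qquad|\Gamma_\vartheta(v,w)-\Gamma(v,w)|=o(1)\|v\|\|w\|.\tag{A.6}$$
So, in an $H$-orthonormal basis of $U$, the matrices $H_\vartheta^{-1}\Gamma_\vartheta$ and $H^{-1}\Gamma$ differ by $o(1)$ in operator norm. Take traces. □

**Proof of Lemma 3.** The upper bound follows from (A.6). For the lower bound it suffices to choose $r_0$ so that
$$\Gamma(v,v)\ge c\|v\|^2\quad\text{whenever }v\in V\text{ and }v_j=0\text{ for }0<|j|<r_0.\tag{A.7}$$
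Indeed, these $v$ form a subspace of bounded codimension. So $U$ has an $H$-orthonormal basis with all but boundedly many elements in that subspace, and (A.6) handles the others.

For such a $v$, write $u_i=f_i^v$, $\gamma_{li}=\gamma_{li}(v,v)$, $j=i-l$ and $b_{li}=|u_l|^2+|u_i|^2+[v]^2$. For each fixed $j$, the sum of $b_{li}$ over pairs in $D$ is at most $C\|v\|^2$. If $|j|<r_0$, (A.1) gives $|\gamma_{li}|\le Ca_jb_{li}$. If $|j|\ge r_0$, it gives
$$\gamma_{li}=(v_j\xi_i)\cdot\Sigma_lu_l+O(a_jb_{li}),\qquad E_i[(v_j\xi_i)\cdot\Sigma_lu_l]=\operatorname{tr}(\Sigma_lv_j\Sigma_iv_j^{\mathsf T})+O(a_jb_{li}).$$
The trace is nonnegative. By case 3, replacing all the terms $(v_j\xi_i)\cdot\Sigma_lu_l$ by their $E_i$-expectations changes their sum by at most $C\|v\|_1^2\sqrt N\log n\le C\eta\|v\|^2$.

Let $\varphi_j=|B_0\cap(B_0+j)|/|B_0|$, which vanishes for $|j|\ge r_0$. We have shown that
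$$\Gamma(v,v)\ge\sum_{l,i\in D}\varphi_{i-l}\gamma_{li}-C\Big(\eta+\sum_ja_j(1-\varphi_j)\Big)\|v\|^2.$$
The first sum equals $|B_0|^{-1}\sum_z\sum_{l,i\in(B_0+z)\cap D}\gamma_{li}$. By case 4, it differs by at most $C|B_0|\eta\|v\|^2$ from
$$|B_0|^{-1}\sum_zE_{B_0+z}\Big(\sum_{i\in(B_0+z)\cap D}\xi_i\cdot u_i\Big)^2.$$
For $i\in B_0+z$, the vector $u_i$ does not depend on the sites of $B_0+z$. By Lemma A.2 the last display is at least $c\|v\|^2$, with $c$ independent of $r_0$. Since $\sum_ja_j(1-\varphi_j)\to0$ as $r_0\to\infty$, (A.7) follows on taking first $r_0$ and then $n$ large. □

**Proof of Lemma 4.** Fix $\vartheta=\hat\vartheta(x)$, and let primes denote evaluation at $x^{ls}$. Let $u,v,w\in U$ with $\|u\|\le1$. Since $Z_\vartheta$ vanishes on $U$, (A.2) and (4.2) give
$$|Z_\vartheta'(v)|=|\Delta_{ls}Z_\vartheta(v)|\le C\kappa\|v\|,\qquad|H'_{\vartheta+u}(v,w)-H_\vartheta(v,w)|\le C(\kappa^2+\kappa\|u\|)\|v\|\|w\|.$$
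Here we also used $|\Sigma_i^{\vartheta+u}-\Sigma_i^\vartheta|\le C\|u\|_1$. Hence $\ell'(\vartheta+u)-\ell'(\vartheta)\le C\kappa\|u\|-c\|u\|^2$. The function $\ell'$ is concave, and strictly so on this ball. It therefore has a unique maximizer $\vartheta+u$ on $\tau+U$, and $\|u\|\le C\kappa$. Consequently
$$|L'(\vartheta+u)-L(\vartheta)|\le C+C(\|\vartheta-\theta\|+\|u\|)\|u\|\le C.$$

The equation $Z'_{\vartheta+u}(v)=0$ yields
$$H_\vartheta(v,\Delta_{ls}\hat\vartheta)=\Delta_{ls}Z_\vartheta(v)+O(\kappa^3\|v\|),\qquad v\in U.\tag{A.8}$$
Note that $\sqrt N\kappa^3\to0$. Writing $\psi=H_\vartheta(v,\cdot)$ and using Lemma 2, we obtain the last part of (4.5).

Now expand $\Delta_{ls}\hat\vartheta$ in an $H_\vartheta$-orthonormal basis $(e_a)$ of $U$. By (A.8), the left side of (4.6) equals
$$\sum_a\sum_{l\in D}f_l^{e_a}\cdot\Sigma_l\,\Delta_lZ_\vartheta(e_a)+O(k\sqrt N\kappa^3).$$
Replacing $\Sigma_l$ by $\Sigma_l^\vartheta$ costs $o(1)k$ and turns the double sum into $t_\vartheta(U)=t(U)+o(1)k$. □

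**Proof of Lemma 5.** On $\mathcal A$ put
$$w=\hat\vartheta_1-\hat\vartheta_2,\qquad Y=Z(w)-t(U_1)+t(U_2),\qquad J=L(\hat\vartheta_1)+L(\hat\vartheta_2).$$
If $J>L^*$, then $|Y|\le C\sqrt\eta J+CK=o(1)J$ by (4.4) and Lemma 3. So only the case $J\le L^*$ needs an argument.

Let $q(U)=\sup\{Z(v)^2:v\in U,\ \|v\|\le1\}$. If $\hat\vartheta$ maximizes $\ell$ on $\tau+U$, then $Z(v)=\sum_{i\in D}(p_i^{\hat\vartheta}-p_i)\cdot f_i^v$ for $v\in U$. By Pinsker's inequality,
$$q(U)\le CL(\hat\vartheta).\tag{A.9}$$
Let $\bar\mu=\min\{\mu,\log^2n\}$ and $|\nu|\le\bar\mu$. On $\mathcal A$ define
$$M=\mu+\|w\|^2+q(U_1)+q(U_2)+|Y|,\qquad\chi=\min\{1,(2-J/L^*)_+\},$$
$$\rho=\chi Y/M,\qquad G=\chi e^{\nu\rho}/M.$$
Off $\mathcal A$, set $\rho$, $G$ and all products containing $G$ equal to zero. Then $|\rho|\le1$. Where $J\le3L^*$, we have $M-|Y|\le C(\mu+J)$ and $M\le CL^*$. It therefore suffices to prove that, for each $\varepsilon>0$,
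$$P(|\rho|>\varepsilon)\le Ce^{-c\bar\mu}.\tag{A.10}$$

*Step 1: increments.* Let $\mathcal A^\circ$ be the set of $x$ such that $x^{ls}\in\mathcal A$ for all $l\in D$ and $s\in S$. It is contained in $\mathcal A$. Since $p_l(s)\ge c$, its complement has probability at most $CNP(\mathcal A^c)\le Ce^{-c\log^2n}$.

Let $x\in\mathcal A^\circ$. If $J(x)>3L^*$, then $G$ vanishes at $x$ and at every $x^{ls}$. For otherwise Lemma 4, applied at $x^{ls}$, would give $J(x)\le2L^*+C$.

Suppose $J(x)\le3L^*$, and write $\Delta=\Delta_{ls}$. Let $\zeta_h\in U_h$ represent $Z$ on $U_h$ with respect to $H$, so that $\|\zeta_h\|^2=q(U_h)$. In $H$-orthonormal coordinates, (A.2) shows that $Z$ changes by $O(\kappa)$ in norm, while $H$ and $\Gamma$ change by $O(\kappa^2)$ in operator norm. Also $\|\Delta w\|\le C\kappa$. Since $q=Z^{\mathsf T}H^{-1}Z$ and $t=\operatorname{tr}(H^{-1}\Gamma)$ on each subspace, we obtain
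$$\begin{aligned}\Delta\{Z(w)\}&=(\Delta Z)(w)+Z(\Delta w)+O(\kappa^2),&\qquad\Delta\{\|w\|^2\}&=2H(w,\Delta w)+O(\kappa^2M),\\ \Delta q(U_h)&=2(\Delta Z)(\zeta_h)+O(\kappa^2M),&\Delta t(U_h)&=O(\kappa^2M).\end{aligned}$$
Each explicit term on the right is $O(\kappa\sqrt M)$. By (4.3), and by (4.5) applied to each $\hat\vartheta_h$, its squares sum over $l,s$ to $O(M)$. Since $\kappa^2M\le C\eta$ and $\sqrt N\kappa^2\le1/\log n$,
$$|\Delta Y|+|\Delta M|=o(1),\qquad|\nabla Y|+|\nabla M|\le C(\sqrt M+M/\log n)\le CM/\sqrt{\bar\mu}.$$
By Lemma 4, $|\Delta\chi|\le C/L^*$, and so $|\nabla\chi|\le C/\log n$. It follows that $|\Delta\rho|\le C/\bar\mu$ and $|\nabla\rho|\le C/\sqrt{\bar\mu}$. As $|\nu\Delta\rho|\le C$,
$$|\nabla G|\le\frac{C(1+|\nu|)e^{\nu\rho}}{M\sqrt{\bar\mu}}.\tag{A.11}$$

*Step 2: summation by parts.* Conditioning on all sites other than $l$, and using $\sum_sp_l(s)(\delta_s-p_l)=0$, we get
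$$E[Z(w)G]=E\sum_{l\in D,\,s}p_l(s)\,(\delta_s-p_l)\cdot\Delta_{ls}\{Gf_l^w\}.\tag{A.12}$$
For fixed $v$, $f_l^v$ does not depend on $x_l$. Hence, on $\mathcal A^\circ\cap\{J\le3L^*\}$,
$$\Delta\{Gf_l^w\}=Gf_l^{\Delta w}+(\Delta G)f_l^{w+\Delta w}.$$
Applying (4.5) to coordinate functionals gives $\sum_{l,s}\|\Delta w\|^2\le C\mu$, and so $\sum_{l,s}|f_l^{w+\Delta w}|^2\le CM$. By (4.6), (A.11) and the Cauchy–Schwarz inequality, the integrand on the right of (A.12) equals
$$G\,\{t(U_1)-t(U_2)\}+e^{\nu\rho}\{o(1)+O((1+|\nu|)/\bar\mu)\}.$$
This holds trivially on the rest of $\mathcal A^\circ$.

Everywhere, $|Gf_l^w|$ and $|Gt(U_h)|$ are at most $Ce^{|\nu|}$. So the complement of $\mathcal A^\circ$ contributes at most $CNe^{|\nu|-c\log^2n}$. Since $Ee^{\nu\rho}\ge e^{-|\nu|}$, this is $o(1)Ee^{\nu\rho}$ if $|\nu|\le c_1\bar\mu$ and $c_1$ is small. Now $YG=\rho e^{\nu\rho}$, so for these $\nu$,
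$$\Big|\frac{d}{d\nu}\log Ee^{\nu\rho}\Big|\le o(1)+\frac{C(1+|\nu|)}{\bar\mu}.$$
Thus $\log Ee^{\nu\rho}\le o(1)|\nu|+C+C\nu^2/\bar\mu$. Markov's inequality, with $|\nu|$ a small multiple of $\varepsilon\bar\mu$, proves (A.10). □

**Proof of Proposition 2.** By (3.1), $\sum_me^{-ck_m}<\infty$ and $|\mathcal M_n|\le n^C$. So the failure probabilities in Lemma 5, summed over all models or over all pairs of models, total at most $Ce^{-c\lambda}$. We work on $\mathcal A$.

Let $\check\theta$ maximize $\ell$ on $\theta+\Theta_m$, and put $z=Z(\check\theta-\theta)$ and $q=q(\Theta_m)$. By (4.1), $L(\check\theta)\le z$. Then (4.4) gives $L(\check\theta)\le L^*$. Hence $z\le\sqrt q\,\|\check\theta-\theta\|\le C\sqrt{qz}$, while $q\le Cz$ by (A.9). So $z\asymp q$.

Lemma 5, with $\tau=\theta$, $U_1=\Theta_m$ and $U_2=\{0\}$, gives $|z-t(\Theta_m)|\le\varepsilon(\lambda+k_m+z)$ for all $m$, at level $\lambda$. For a small fixed $\varepsilon$, Lemma 3 now yields
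$$k_m\le C(q+\lambda),\qquad q\le C(k_m+\lambda).$$
Since $q\le CL_m$ by (A.9), the first assertion follows.

For $\vartheta\in\Theta_m$, (4.1), (4.4) and the bound $\kappa\sqrt q\le C\eta$ from (4.3) give
$$L_m\le L(\vartheta)+\sqrt q\,\|\tilde\theta_m-\vartheta\|\le L(\vartheta)+\tfrac13(L_m+L(\vartheta))+Cq.$$
This proves the second assertion. The third follows from Lemma 3 and
$$|T_m-t(\Theta_m)|\le C+o(1)(k_m+L_m).\tag{A.13}$$
If $L_m\le L^*$, (A.13) follows from Lemmas 2 and 3. Otherwise its left side is at most $CK\log n=o(L^*)$. □

**Proof of Proposition 1.** By (4.1), the quantity to be bounded is $|Z(\tilde\theta_m-\tilde\theta_{m'})-T_m+T_{m'}|$. Apply Lemma 5 with $\tau=0$ to all pairs of models, and use (A.13). For any $\varepsilon'>0$, at level $\lambda$, the quantity is at most
$$\varepsilon'(\lambda+k_m+k_{m'}+L_m+L_{m'})+C.$$
Insert the bound $k_m\le C(L_m+\lambda)$, whose constant does not depend on $\varepsilon'$. Then take $\varepsilon'$ small and rescale $\lambda$. □

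**Proof of Proposition 3.** We have $n^{d/2}\le L^*$. On $\mathcal A$, Lemma 2 gives $\|\vartheta-\theta\|_1=o(1)$ and $\|\vartheta-\theta\|^2\le CL^*$. By (4.2), $N[\vartheta-\theta]^2\le CL^*$, which implies (3.2). □

**Proof of Theorem 2.** By (5.1), $k(n)\ge n^c$, so Theorem 1(c) applies. We use the propositions with $\lambda=\log n$. By Proposition 2, (A.5), (5.1) and Markov's inequality, for nonrandom $r\to\infty$ with $r\le R$,
$$L_r=O_P(Nr^{-\sigma}+r^d+\log n).$$
Since $\sigma>d$, we may take $r=\lceil N^{1/(d+\sigma)}\rceil=o(R)$. This proves the claims on $\hat m$.

Let $r_n=\lceil(N/\log n)^{1/(d+\sigma)}\rceil$ and $u_n=r_n^d\log n\asymp Nr_n^{-\sigma}$. We must show that $L_{\hat m_B}$ has order $u_n$. From $Q_{\hat m_B}\ge Q_{r_n}$ and Propositions 1 and 2, with probability tending to one,
$$\tfrac14L_{\hat m_B}+(\tfrac d2\log n-C)k_{\hat m_B}\le\tfrac32L_{r_n}+Cu_n.$$
Hence $L_{\hat m_B}=O_P(u_n)$ and $\hat m_B=O_P(r_n)$.

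Fix an integer $b\ge1$. Suppose that $\mathcal A$ occurs and $\hat m_B\le br_n$, and put $g=\tilde\theta_{\hat m_B}-\theta$. By (5.1), $N[g]_{2br_n}^2\ge c_bu_n$, where $c_b$ denotes a positive constant depending on $b$. Summing (5.1) over dyadic shells gives $\|\theta^>\|_1\le CR^{(d-\sigma)/2}$, so $r_n^d\|\theta^>\|_1^2\log^2n=o(u_n)$. By (4.2), $\|g\|^2\ge c_bu_n$. Since $u_n=o(L^*)$, Lemma 2 gives $L_{\hat m_B}\ge c_bu_n$. As $b$ is arbitrary, $u_n/L_{\hat m_B}=O_P(1)$. □

**Proof of Theorem 3.** Let $v^h$ be the potential consisting of one fixed coupling matrix of norm one at the lag $(h,0,\dots,0)$ and its transpose at the opposite lag. We construct $\theta^h=\sum_{i\le h}b_iv^i$ and sample sizes $n_h$ inductively, starting from $\theta^0=0$ and $n_0=1$.

Let $P_h$ be the Gibbs measure for $\theta^h$ under which the lines parallel to the first axis are independent stationary Markov chains of order $h$. Fix $b_1,\dots,b_{h-1}$. By the Perron–Frobenius theorem, the transition probabilities and stationary law of such a chain are positive and smooth in $b_h$. So, for $|b_h|\le1$, the relative entropy of $P_h$ with respect to $P_{h-1}$ on a cube of side $n$ is at most $C_hn^db_h^2$.

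Set $b_h^2=h^{d+1}n_h^{-d}$, and let $F_h$ be the event that $\bar m\ne h-1$ at size $n_h$. The entropy inequality gives
$$P_h(F_h)\le\frac{C_hh^{d+1}+\log2}{\log(1/P_{h-1}(F_h))}.$$
By consistency, this tends to zero as $n_h\to\infty$. Using Pinsker's inequality as well, choose $n_h>n_{h-1}$ so large that:

- $P_h(F_h)\le1/8$;
- $R_{n_h}\ge h$ and $|b_h|\le2^{-h}n_{h-1}^{-d}$;
- $P_h$ and $P_{h-1}$ are within $2^{-h-3}$ in total variation on $[-n_{h-1},n_{h-1}]^d$.

Then $\theta^h$ converges in $\|\cdot\|_1$ to a potential $\theta$ of infinite range, and $P_h$ converges on cylinder sets to a measure $P$. The conditional distributions on finite sets are continuous and converge uniformly, so $P$ is a Gibbs measure for $\theta$. Moreover, $P(F_h)\le1/4$.

At $n=n_h$ we have $\|\theta-\theta^h\|_1\le Cn^{-d}$, and hence $L(\theta^h)\le C$. Proposition 2, with $\lambda$ a large constant, gives $L_h\le Ch^d$ with probability at least $7/8$. On $\mathcal A$, (4.2) gives
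$$\sqrt N|b_h|\le C\|\tilde\theta_{h-1}-\theta\|+o(1).$$
Since $n_h^d\ge4^h$, we have $h^{d+1}=o(L^*)$, and Lemma 2 gives $L_{h-1}\ge ch^{d+1}$. Thus, for large $h$, $L_{\bar m}/\min_mL_m\ge ch$ at size $n_h$ with probability at least $1/2$. □
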